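# A Short Convergence Proof for Distributed Price Updates in Fisher Markets with Convex Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Fisher markets with $m$ goods in which the aggregate demand for each good is convex in the prices. Fleischer, Khandekar and Saberi showed that a multiplicative price update, with step parameter proportional to $\epsilon\le 1$, finds prices at which every demand is at most $1+\epsilon$ times the supply, using $O(m\epsilon^{-2}\log m)$ demand queries. We give a self-contained proof of their theorem in two chains of inequalities. It follows the product of the prices along with their sum, and compares the two by the inequality of arithmetic and geometric means.

## 1 Introduction

A Fisher market consists of divisible goods in fixed supply and agents with fixed budgets. Once prices are posted, each agent asks for the best bundle she can afford. The prices are in equilibrium if these requests add up to the supply.

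The idea of reaching equilibrium by making over-demanded goods more expensive goes back to Walras [9]. Discrete versions of this process have been analyzed for markets with weak gross substitutes [2, 3], and for markets with convex indirect utilities [4]. Fleischer, Khandekar and Saberi [5] treated markets with convex aggregate demand. Their algorithm is distributed, and its number of rounds is nearly linear in the number of goods.

Their analysis follows the usual pattern for multiplicative weights with variable step sizes [6, 10, 1]. A potential argument bounds the average demand for each good, up to an error term involving $\ln m$. A second argument then removes this term. It finds a good with a large price by the pigeonhole principle and converts that price back into a large average demand. This bounds the error by a fraction of the maximum average demand, which now appears on both sides of an inequality and must be solved for.

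In this note we show that the second argument can be dropped. Each round multiplies the product of the prices by at least a fixed factor, so the geometric mean of the prices becomes large. The potential argument already bounds their arithmetic mean from above. Comparing the two means shows at once that $\ln m$ is small relative to the total step size. The resulting proof handles all goods alike, holds for every value of the step parameter, and gives a slightly better bound than the proof in [5].

## 2 Problem Definition

We use the model of [5]. There are $m$ goods, each in unit supply, and $n$ agents whose budgets $c_i$ sum to $1$. At prices $\pi$, agent $i$ demands a bundle $x_i(\pi)\in\Re^m_+$ of maximum utility among those costing at most $c_i$, with ties broken by a fixed rule. We write $x(\pi)=\sum_i x_i(\pi)$ for the aggregate demand and $x^j(\pi)$ for its $j$th coordinate. The model makes two assumptions.

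- **Monotonicity.** Enlarging a bundle never lowers an agent's utility.
- **Convexity.** Each $x^j(\pi)$ is a convex function of $\pi$.

As in [5], the equilibrium problem is to find $\pi\ge 0$ with

$$\sum_j\pi_j=1\qquad\text{and}\qquad x^j(\pi)\le 1\quad\text{for all } j\in[m]. \tag{1}$$

Monotonicity serves only to justify this formulation. Our proof uses convexity, the nonnegativity of demand, and the sum of the budget constraints:

$$\sum_j \pi_j\,x^j(\pi)\le 1. \tag{2}$$

If $m=1$, then $\pi_1=1$ solves (1) by (2). We therefore assume $m\ge2$.

## 3 The Distributed Algorithm and Its Analysis

Figure 1 gives the algorithm of [5]. We call its step parameter $\delta$, to distinguish it from the final accuracy $\epsilon$. All posted prices are positive, so all demands are finite by (2). If $\rho_r=0$ in some round, the posted prices already solve (1) and we return them. From now on we assume that this does not happen.

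> 1. Start with $\pi_j=1$ for every good $j$.
> 2. For $r=1,\dots,N$, where $N=\lceil \frac m\delta\log_{1+\delta}m\rceil$:
>
>    (a) Post the normalized prices $\hat\pi^r=\pi/\sum_k\pi_k$.
>
>    (b) Collect the aggregate demand $x_r=x(\hat\pi^r)$.
>
>    (c) Set $\rho_r=\max_j x_r^j$ and $\eta_r=\delta/\rho_r$.
>
>    (d) Multiply each $\pi_j$ by $1+\eta_r x_r^j$.
> 3. Return $\tilde\pi=\frac1H\sum_r\eta_r\hat\pi^r$, where $H=\sum_r\eta_r$ is the total step size.

**Figure 1.** The algorithm of [5] for program (1).

Three ingredients below are standard in the analysis of multiplicative weights [8, 6, 10, 1] and also appear in [5]: the upper bound on the sum of the prices, the estimate for $\ln(1+t)$, and the averaging by convexity. Our contribution is to use the product of the prices to bound $H$ directly. The logarithm of this product resembles the total load used to count iterations of packing algorithms [10]. A product of prices has also been combined with the inequality of the means to count best responses in a different pricing problem [7].

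**Theorem 3.1** *Suppose that each aggregate demand $x^j$ is convex. For every $\delta>0$, the algorithm in Figure 1 makes at most $N$ demand queries, each at prices summing to $1$, and returns $\tilde\pi\ge0$ with $\sum_j\tilde\pi_j=1$ and*

$$x^j(\tilde\pi)\le(1+\delta)^2\qquad\text{for all } j\in[m].$$

*Hence, for any $\epsilon>0$, the choice $\delta=\sqrt{1+\epsilon}-1$ gives $x^j(\tilde\pi)\le1+\epsilon$. For $\epsilon\le 1$, the number of queries is then $O(m\epsilon^{-2}\log m)$.*

This is Theorem 3.1 of [5] with the constants made explicit. That paper uses one letter for both $\delta$ and $\epsilon$ and concludes with $1+O(\epsilon)$, leaving the constant-factor rescaling implicit. Its query bound is likewise for bounded $\epsilon$. In our notation, its proof gives $x^j(\tilde\pi)\le(1+\delta)/(1-\delta-\delta^2)$ when $\delta+\delta^2<1$, and $(1+\delta)^2$ is smaller for every such $\delta$.

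The proof needs one lemma. Below, $\pi$ denotes the unnormalized price vector after the last round.

**Lemma 3.2** *For each $j\in[m]$, we have $\ln\pi_j\le(1+\delta)H$.*

*Proof.* By (2), round $r$ multiplies the sum of the prices by $\sum_k\hat\pi^r_k(1+\eta_rx_r^k)\le1+\eta_r\le e^{\eta_r}$. It multiplies their product by at least $1+\delta$, since no price falls and the price of a most demanded good is multiplied by $1+\delta$. All prices start at $1$, so the choice of $N$ and the inequality of arithmetic and geometric means give

$$m^{1/\delta}\;\le\;(1+\delta)^{N/m}\;\le\;\Big(\prod_k\pi_k\Big)^{1/m}\;\le\;\frac1m\sum_k\pi_k\;\le\;e^H .$$

Thus $m\le e^{\delta H}$, and $\pi_j\le\sum_k\pi_k\le me^H\le e^{(1+\delta)H}$. ∎

*Proof of Theorem 3.1.* The output is a convex combination of the posted price vectors, so it is nonnegative and sums to $1$. Each $t=\eta_rx_r^j$ lies in $[0,\delta]$, and therefore satisfies $\ln(1+t)\ge t/(1+t)\ge t/(1+\delta)$. Using convexity, this estimate, and Lemma 3.2 in turn,

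$$H\,x^j(\tilde\pi)\;\le\;\sum_r\eta_rx_r^j\;\le\;(1+\delta)\sum_r\ln(1+\eta_rx_r^j)\;=\;(1+\delta)\ln\pi_j\;\le\;(1+\delta)^2H .$$

Dividing by $H>0$ proves the bound. Finally, if $\epsilon\le1$, then $\delta=\sqrt{1+\epsilon}-1$ lies in $[\epsilon/3,\epsilon/2]$, so $N=O(m\epsilon^{-2}\log m)$. ∎

## 4 Examples

We recall the two families of utilities given in [5]. Consider an agent with budget $c$ and a nonzero coefficient vector $a\ge0$, facing positive prices.

- **Leontief utilities.** If $u(x)=\min_{j:a_j>0}x_j/a_j$, the agent demands $c\,a_j/\sum_ka_k\pi_k$ units of good $j$.
- **Cobb-Douglas utilities.** If $u(x)=\prod_jx_j^{a_j}$ with $\sum_ja_j=1$, the agent demands $c\,a_j/\pi_j$ units of good $j$.

Each of these demands is a nonnegative constant divided by a positive linear function of the prices, and so is convex. Sums of convex functions are convex, and our proof uses convexity only at positive prices. Theorem 3.1 therefore applies to any market made up of agents of these two kinds.
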